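# ESTIMATING THE SUPREMUM OF THE EMPIRICAL PROCESS OVER LATTICES OF FUNCTIONS BY SIGNED COMBINATIONS OF WEIGHTED BOOTSTRAPS

Claude

*Autonomous unpublished manuscript*

Let $\mathcal F$ be a suitably measurable class of $[0,1]$-valued functions that is closed under maxima and minima. We show that $\sup_{\mathcal F}|\mathbb P_nf-Pf|$ can be estimated from the sample with an additive error that tends to zero uniformly over all sample spaces, distributions and such classes. No Donsker or entropy condition is needed. The result covers the Wasserstein distance on every separable metric space of diameter at most one. It also shows that any bounded transport cost between two unknown laws, one of which is supported on at most $m$ points, can be estimated from $o(m)$ observations. For the Wasserstein distance on the cube in dimension $d\ge3$ we obtain error $o(n^{-1/d})$ uniformly over all laws, and hence confidence balls of asymptotically exact radius for bounded densities. The estimator is built from signed combinations of weighted bootstraps. The mean of a single exchangeably weighted bootstrap cannot replace it, and for general classes no such estimator exists. The proofs give no useful rate of convergence.

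*Key words and phrases.* Bootstrap, exchangeable weights, empirical process, non-Donsker class, optimal transport.

## 1. Introduction

This article asks whether a sample can tell how far it is from the distribution that produced it. Let $X_1,\dots,X_n$ be iid with law $P$ and empirical measure $\mathbb P_n$. For a class $\mathcal F$ of functions, the distance in question is
$$\|\mathbb P_n-P\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mathbb P_nf-Pf|.$$
The bootstrap of Efron (1979) and its weighted versions imitate it by a multiple of
$$\Big\|\frac1n\sum_{j=1}^n(W_{nj}-1)\delta_{X_j}\Big\|_{\mathcal F},\tag{1.1}$$
where the weights $W_{nj}$ are exchangeable. For Donsker classes the imitation is asymptotically exact. Giné and Zinn (1990) proved this for multinomial weights, and Præstgaard and Wellner (1993) for general ones. Chernozhukov, Chetverikov and Kato (2016) treat growing classes for which a Gaussian approximation is still available.

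Many natural classes have no such approximation. The standard example is the class of 1-Lipschitz functions on $[0,1]^d$, $d\ge3$, whose norm is the Wasserstein distance and is typically of order $n^{-1/d}$ [Dudley (1969)]. Three kinds of result are available for large classes.

First, (1.1) has the right size up to constant factors in great generality; see Fromont (2007), Arlot, Blanchard and Roquain (2010) and Maillard and Saumard (2026). Maurer (2022) gives other data-dependent bounds for the Wasserstein distance. Second, if $P$ is fixed and the error obeys an exact power law, one can extrapolate from small subsamples, as in Bertail, Politis and Romano (1999). This gives no guarantee that is uniform in $P$. Third, for total variation on a discrete space there is a precise theory that descends from Good and Toulmin (1956); see Orlitsky, Suresh and Wu (2016), Valiant and Valiant (2017) and Jiao, Han and Weissman (2018). That theory uses the fact that the functional is a sum over cells.

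We show that no such decomposition is needed. It is enough that $\mathcal F$ be a *lattice*, that is, closed under maxima and minima. For bounded lattices the supremum can be estimated with no constant factor lost, up to an additive error that vanishes uniformly. Its value for a sample $K$ times as large can be predicted as well. For Lipschitz functions on the cube, $d\ge3$, and for Hölder functions on metric spaces of large enough polynomial dimension, the error is of smaller order than the worst-case size of the supremum. To our knowledge, uniform results of this kind were not known for general lattices or for the Wasserstein distance on general metric spaces. They are existence results: the estimator searches exponentially many candidates, and the sample sizes required by the proof are enormous.

The proof writes the supremum as the largest weight of an independent set in a random bipartite graph. For bounded degrees this weight can be approximated by a local computation, as in Nguyen and Onak (2008) and Elek and Lippner (2010). We bootstrap that computation with Bernoulli weights of several intensities and extrapolate in the intensity. Related extrapolations appear in Good and Toulmin (1956), Moitra and Saks (2013) and Klusowski and Wu (2020).

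The main difficulty is that the degrees are unbounded, and then local computation fails [Kuhn, Moscibroda and Wattenhofer (2016)]. We therefore use the data to list sparse subgraphs, one of which nearly contains an optimal set. This step adapts the container method [Kleitman and Winston (1982), Blais and Seth (2023)] and the device of trying all labellings of a small sample [Goldreich, Goldwasser and Ron (1998)]. The list must be very short in relation to the degrees. We arrange this by an iteration over scales like that of Alon, Fischer, Krivelevich and Szegedy (2000).

Throughout, $P$ and $Q$ are laws on a measurable space $\mathbf X$. The measures $\mathbb P_N$ and $\mathbb Q_{N'}$ are the empirical measures of independent samples, and $\mathbb Q_\infty=Q$. A *statistic* may depend on $\mathcal F$ and on the stated parameters, but not on $P$ or $Q$.

## 2. Main results

We call $\mathcal F$ a *measurable lattice* if the following conditions hold. All proofs for this section are in Section 5.

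**A1.** $\mathcal F$ is a nonempty class of measurable functions $\mathbf X\to[0,1]$ that contains $f\vee g$ and $f\wedge g$ whenever it contains $f$ and $g$.

**A2.** For each $t\in[0,1]$ the function
$$g_t(x,y)=\inf\{f(y):f\in\mathcal F,\ f(x)\ge t\},\qquad\inf\emptyset=\infty,$$
is jointly measurable. For each $(t,x)$, a countable subfamily gives the same infimum for all $y$. The class $1-\mathcal F$ has the same two properties.

Condition A2 only concerns measurability, and every countable lattice satisfies it. Put
$$D_{N,N'}=E\sup_{f\in\mathcal F}(\mathbb P_Nf-\mathbb Q_{N'}f).$$

**THEOREM 2.1.** *For each $K\ge1$ there is a sequence $\varepsilon_n\to0$, depending only on $K$, with the following property. Let $\mathcal F$ be a measurable lattice on any space, let $n\le N\le Kn$ and let $n\le N'\le\infty$. Then there is a statistic $\hat D$, based on $n$ observations from $P$ and $n$ from $Q$, such that*
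$$\sup_{P,Q}E|\hat D-D_{N,N'}|\le\varepsilon_n.$$

The case $N=n$ of the first corollary answers the question of the Introduction.

**COROLLARY 2.1.** *For every measurable lattice and $n\le N\le Kn$ there is a statistic $\hat R=\hat R(X_1,\dots,X_n)$ such that*
$$\sup_PE\big|\hat R-\|\mathbb P_N-P\|_{\mathcal F}\big|\le\varepsilon_n,$$
*where $\varepsilon_n\to0$ depends only on $K$.*

For a Borel cost $c:\mathbf X_1\times\mathbf X_2\to[0,1]$ on Polish spaces, let $T_c(P,Q)$ be the infimum of $\int c\,d\pi$ over all couplings $\pi$ of $P$ and $Q$.

**COROLLARY 2.2.** *Let $\varepsilon,\delta\in(0,1)$ and $m\ge m_0(\varepsilon,\delta)$. For every such cost there is a statistic $\hat T$, based on $\lceil\delta m\rceil$ observations from each of $P$ and $Q$, such that $E|\hat T-T_c(P,Q)|\le\varepsilon$ whenever $P$ is supported on at most $m$ points.*

Here $Q$ is arbitrary and the support of $P$ is unknown. Already for total variation, order $m/\log m$ observations are necessary [Jiao, Han and Weissman (2018)].

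When the supremum itself tends to zero, one wants an error of smaller order. On a metric space $(\mathbf X,\rho)$ let
$$\mathcal H_\beta=\{f:|f(x)-f(y)|\le\rho(x,y)^\beta\text{ for all }x,y\}.$$
We consider two settings.

**B1.** $\beta=1$, $\mathbf X=[0,1]^d$ with the Euclidean metric, $s=d\ge3$, and $P$ is arbitrary.

**B2.** $0<\beta<1$, $s>2\beta$, and $\mathbf X$ is any separable metric space. The law $P$ is concentrated on an unknown set of diameter at most one that can be covered, for each $\delta\le1$, by $M\delta^{-s}$ balls of radius $\delta$.

**THEOREM 2.2.** *In either setting there is a statistic $\hat R=\hat R(X_1,\dots,X_n)$ such that, for all admissible $P$,*
$$E\big|\hat R-\|\mathbb P_n-P\|_{\mathcal H_\beta}\big|\le\varepsilon_n\,n^{-\beta/s}.$$
*Here $\varepsilon_n\to0$ depends only on $d$ under* B1*, and only on $(\beta,s,M)$ under* B2*.*

**COROLLARY 2.3.** *In Theorem 2.2, the ball with center $\mathbb P_n$ and radius $\hat r=\hat R+\sqrt{\varepsilon_n}\,n^{-\beta/s}$ contains $P$ with probability at least $1-\sqrt{\varepsilon_n}$. For each fixed $b$,*
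$$\hat r\big/\|\mathbb P_n-P\|_{\mathcal H_\beta}\to1\quad\text{in probability,}$$
*uniformly over the admissible $P$ that give mass at most $b\delta^s$ to every ball of radius $\delta$, for all $\delta>0$.*

Under B1 the last condition holds whenever $P$ has a density bounded by a fixed constant. No smoothness is required.

## 3. Examples

Let $c:\mathbf X^2\to[0,\infty)$ be measurable, vanish on the diagonal and satisfy the triangle inequality. Symmetry is not required. Put
$$\mathcal F_c=\{f:\mathbf X\to[0,1]\text{ measurable}:\ f(x)-f(y)\le c(x,y)\text{ for all }x,y\}.$$
This is a measurable lattice. Indeed, $g_t(x,\cdot)=(t-c(x,\cdot))_+$ belongs to $\mathcal F_c$, and $1-\mathcal F_c$ is obtained by transposing $c$. The first four examples have this form. The last two show the limits of the results, and are verified in Section 5.

**EXAMPLE 3.1** (Total variation). On a Polish space, $c(x,y)=1\{x\ne y\}$ gives the total variation distance.

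**EXAMPLE 3.2** (Wasserstein distance). On a separable metric space of diameter at most one, $c=\rho$ gives the Wasserstein distance. The error in Corollary 2.1 does not depend on the dimension, which may grow with $n$ or be infinite.

**EXAMPLE 3.3** (Monotone functions). For a measurable partial order, let $c(x,y)=0$ if $x\preceq y$ and $c(x,y)=1$ otherwise. Then $\mathcal F_c$ consists of the increasing functions, and its norm is the largest discrepancy over upper sets.

**EXAMPLE 3.4** (General costs). Extend the cost of Corollary 2.2 to the disjoint union of $\mathbf X_1$ and $\mathbf X_2$, by $0$ on the diagonal and by $1$ on all other new pairs. Suppose that $\mu$ is finitely supported in $\mathbf X_1$ and that $\nu$ is a law on $\mathbf X_2$. Kantorovich duality then gives $T_c(\mu,\nu)=\sup_{\mathcal F_c}(\mu f-\nu f)$, because the dual potentials can be taken in $[0,1]$.

**EXAMPLE 3.5** (A single weighted bootstrap fails). Consider total variation on the integers. For each $n$ let $(w_{n1},\dots,w_{nn})$ be integrable, exchangeable, independent of the data and of sum zero. This includes every rescaling of the centered weights of Præstgaard and Wellner (1993). Then the bootstrap mean $\hat R=E_w\|n^{-1}\sum_jw_{nj}\delta_{X_j}\|_{\mathcal F}$ does not satisfy the conclusion of Corollary 2.1 with $N=n$.

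**EXAMPLE 3.6** (General classes). Let $\mathcal F$ consist of the functions $\{1,\dots,n^4\}\to\{0,\frac12,1\}$ that differ from $\frac12$ at no more than $n^3$ points. Every statistic of $n$ observations has
$$\sup_PE\big|\hat R-\|\mathbb P_n-P\|_{\mathcal F}\big|\ge\tfrac14-o(1).$$

## 4. Tools and technical results

We use the bounded differences inequality [McDiarmid (1989)]. Suppose that $Z$ is a function of independent variables and changes by at most $c_i$ when the $i$th variable is changed. If $\sum c_i^2\le v$, then for one such $Z$, and for $M$ of them,
$$\Pr(Z-EZ>t)\le e^{-2t^2/v},\qquad E\max_{i\le M}(Z_i-EZ_i)\le\big(\tfrac12v\log M\big)^{1/2}.\tag{4.1}$$

Fix a measurable lattice and an integer $q\ge1$. A *site over* $x$ is a pair $(x,t)$ with $t\in\{1,\dots,q\}$. A law $\mu$ on $\mathbf X$ gives a set $A$ of sites the mass $\mu(A)=q^{-1}\sum_t\mu\{x:(x,t)\in A\}$. Define the left and right sites, regarded as disjoint sets, by
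$$\mathcal A=\{(x,t):g_{t/q}(x,x)<\infty\},\qquad\mathcal B=\{(y,u):g_0(y,y)<u/q\}.$$
Call $(x,t)\in\mathcal A$ and $(y,u)\in\mathcal B$ *adjacent* if $g_{t/q}(x,y)\ge u/q$. Let $\Gamma(S)$ be the set of sites adjacent to some member of $S$.

The first lemma is the only place where the lattice property is used.

**LEMMA 4.1.** *Let $\mu$ and $\nu$ be laws, with $\mu$ finitely supported. Then $\sup_{\mathcal F}(\mu f-\nu f)$ differs by at most $1/q$ from*
$$\max_S\{\mu(S)+\nu(\mathcal B\setminus\Gamma(S))\}-1,\tag{4.2}$$
*where $S$ ranges over the sets of left sites over the support of $\mu$.*

PROOF. Put $C_f=\{(x,t):f(x)\ge t/q\}$. Both $\mu f-\mu(C_f)$ and $\nu f-\nu(C_f)$ lie in $[0,1/q]$. So it suffices to show that (4.2) equals $\sup_f(\mu(C_f)-\nu(C_f))$.

Given $f$, let $S$ be the part of $C_f$ over the support of $\mu$. Every site outside $C_f$ lies in $\mathcal B\setminus\Gamma(S)$, which gives one inequality.

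Conversely, let $S$ be given. By A1 and A2 there are $f_i\in\mathcal F$, with $S\subset C_{f_i}$, that decrease pointwise to the maximum of $\inf_{\mathcal F}f$ and the functions $g_{t/q}(x,\cdot)$, $(x,t)\in S$. The complements of the sets $C_{f_i}$ increase to $\mathcal B\setminus\Gamma(S)$. □

For the rest of this section fix $K\ge1$ and $\varepsilon\in(0,1)$, and let $n\le N,N'\le Kn$. Constants, and the meaning of "large $n$", may depend on $q,K,\varepsilon$ and on the parameter $L$ below. They never depend on $\mathcal F,P,Q,N$ or $N'$.

A *graph* will be a bipartite graph whose vertices are owned by at most $N$ left and $N'$ right observations, each owning at most $q$ vertices on its own side. Left vertices have weight $1/(qN)$ and right vertices have weight $1/(qN')$. Let $\alpha(G)$ be the largest weight of an independent set, and put
$$\sigma(G)=n^{-1}\sum_v\deg(v)^2.$$
Attach iid Bernoulli$(p)$ bootstrap weights to the observations. Let $G_p$ be the subgraph induced by the vertices whose owner receives a one.

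**LEMMA 4.2.** *For each $L\ge1$ there are a function $\Phi$ on graphs and a constant $C_0$ such that $|\Phi|\le C_0$ and:*

(a) $\alpha(G)-\varepsilon-\sigma(G)/L\le\Phi(G)\le\alpha(G)$;

(b) $|\Phi(G)-\Phi(G-v)|\le C_0(1+\deg v)/n$ *for every vertex $v$;*

(c) *the polynomial $p\mapsto E\Phi(G_p)$ is bounded by $C_0$ on the complex disc $|1-z|\le1-1/(4K)$.*

PROOF. Let $\Delta=\lceil\sqrt L\rceil$, and let $H$ be the subgraph induced by the vertices of degree at most $\Delta$. The discarded vertices have total weight at most $\sigma(G)/L$. Write $\omega_v\le1$ for $qn$ times the weight of $v$. For $z\in[0,1]^{V(H)}$ put
$$\Psi(z)=\sum_v\omega_vz_v-\sum_{uv\in E(H)}(z_u+z_v-1)_+.$$

We claim that $\max\Psi=qn\,\alpha(H)$. Indicators of independent sets give one inequality. For the other, take $\theta$ uniform on $[0,1]$. Keep the left vertices with $z_u>\theta$ and the right vertices with $z_v>1-\theta$, and then delete one endpoint of each surviving edge. The resulting independent set has expected $\omega$-weight at least $\Psi(z)$.

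Take $r=\lceil(2K\Delta/\varepsilon)^2\rceil$ and $\eta=1/(\Delta\sqrt r)$. Starting from $z^0=0$, let $z^{i+1}_v$ be the point of $[0,1]$ nearest to
$$z_v^i+\eta\big(\omega_v-\#\{u:uv\in E(H),\ z_u^i+z_v^i>1\}\big).$$
The expressions in parentheses form a supergradient of the concave function $\Psi$, with coordinates bounded by $\Delta$. Hence, for a maximizer $z^*$,
$$|z^{i+1}-z^*|^2\le|z^i-z^*|^2-2\eta\big(\Psi(z^*)-\Psi(z^i)\big)+\eta^2\Delta^2|V(H)|.$$
Sum over $i<r$ and use $|V(H)|\le2qKn$. The average $\bar z$ of $z^0,\dots,z^{r-1}$ then satisfies
$$\Psi(z^*)-\Psi(\bar z)\le\Delta|V(H)|/\sqrt r\le qn\varepsilon.$$
So $\Phi(G)=\Psi(\bar z)/(qn)$ satisfies (a).

Dividing each edge term equally between its endpoints gives $\Phi=(qn)^{-1}\sum_v\varphi_v$. Here $|\varphi_v|\le\Delta$, $\varphi_v=0$ for $v\notin H$, and $\varphi_v$ depends only on the ball of radius $r$ about $v$ in $H$. In particular $|\Phi|\le2K\Delta$.

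Deleting $v$ from $G$ changes the membership in $H$ of at most $1+\deg v$ vertices. Each of them lies in at most $(\Delta+1)^r$ balls of the old or the new $H$. This proves (b).

For (c), fix $G$ and $v$, and compute $\varphi_v(G_p)$ by inspecting the Bernoulli variables one at a time. First inspect the owner of $v$, and return zero if $v$ is absent. To test whether a present vertex belongs to $H$, inspect the owners of its neighbors, stopping as soon as more than $\Delta$ present neighbors have been found. Explore outward from $v$ to distance $r$, continuing only through vertices that pass the test.

At most $(\Delta+1)^r$ vertices are tested. Thus each branch of this decision tree contains at most $m_0=1+(\Delta+1)^{r+1}$ ones, although it may contain many zeros. Therefore
$$E\varphi_v(G_p)=\sum_{\text{leaves }\ell}\varphi(\ell)\,p^{a_\ell}(1-p)^{b_\ell},\qquad a_\ell\le m_0.$$
Put $p'=1/(4K)$. On the disc,
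$$|z|^{a_\ell}|1-z|^{b_\ell}\le(8K)^{m_0}(p')^{a_\ell}(1-p')^{b_\ell}.$$
The leaf probabilities at $p'$ sum to one. So the polynomial in (c) is bounded by $2K\Delta(8K)^{m_0}$. □

The next lemma supplies the signed combination of bootstraps. Put $p_0=1/(2K)$.

**LEMMA 4.3.** *There are constants $p_1,\dots,p_m\in(0,1]$ and $a_1,\dots,a_m\in\mathbb R$ such that*
$$\Phi^*(G)=\sum_{i=1}^ma_i\,E\Phi(G_{p_i})\tag{4.3}$$
*satisfies $|E\Phi^*(G_{p_0})-\Phi(G)|\le\varepsilon$ for every graph $G$.*

PROOF. Let $\|h\|$ be the supremum of $|h|$ on the disc of Lemma 4.2(c), and put $\eta=\varepsilon/C_0$. Choose distinct points $z_1,z_2,\dots$ in $[3p_0/4,p_0]$, an interval interior to the disc.

For some $m$, every real polynomial with $\|h\|\le1$ and $\max_{i\le m}|h(z_i)|\le1/m$ has $|h(1)|\le\eta$. Otherwise Montel's theorem would give an analytic function that vanishes at every $z_i$ but not at $1$. By homogeneity,
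$$|h(1)|\le\eta\|h\|+\eta m\max_{i\le m}|h(z_i)|.$$
The Hahn–Banach theorem now gives numbers $a_i$ with $|h(1)-\sum a_ih(z_i)|\le\eta\|h\|$ for all real polynomials. Take $p_i=z_i/p_0$ and $h(p)=E\Phi(G_p)$. □

We now introduce unobserved *target samples* of sizes $N$ and $N'$ from $P$ and $Q$, independent of the data. A *pair* is $U=(A,B)$ with measurable $A\subset\mathcal A$ and $B\subset\mathcal B$. In the graph $G(U)$, each target observation from $P$ owns a copy of each of its sites in $A$, and each one from $Q$ owns a copy of each of its sites in $B$. Edges are given by adjacency. Put
$$\bar\alpha(U)=E\alpha(G(U)),\qquad\bar\sigma(U)=E\sigma(G(U)),\qquad\bar\alpha=\bar\alpha(\mathcal A,\mathcal B).$$
For a random pair, these functions are evaluated at its realized value. The variable $\alpha(G(U))$ satisfies (4.1) with $v=2/n$. For $U=(\mathcal A,\mathcal B)$ it is the maximum in (4.2), with $\mu=\mathbb P_N$ and $\nu=\mathbb Q_{N'}$.

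**LEMMA 4.4.** *For each $L\ge1$ there are constants $\gamma(L)>0$ and $C_1$ such that the following holds for large $n$. For every pair $U$ there is a randomized statistic $\hat\alpha_L(U)\in[0,C_1]$, based on $n$ observations from each law, with*
$$E\hat\alpha_L(U)\ge\bar\alpha(U)-2\bar\sigma(U)/L-3\varepsilon,\tag{4.4}$$
$$\Pr\big(\hat\alpha_L(U)>\bar\alpha+4\varepsilon\big)\le e^{-2\gamma(L)n}.\tag{4.5}$$

PROOF. Put $C_1=1+C_0\sum|a_i|$. Then $|\Phi^*|\le C_1$, and $\Phi^*$ satisfies Lemma 4.2(b) with constant $C_1$. Let $G=G(U)$ and
$$\tilde\alpha=\Phi^*(G_{p_0})-\sigma(G_{p_0})/L.$$
The graph $G_{p_0}$ is distributed as the graph built from independent Binomial$(N,p_0)$ and Binomial$(N',p_0)$ numbers of observations. It can therefore be generated from the data unless one of these numbers exceeds $n$, an event of probability at most $2e^{-n/6}$. Set $\hat\alpha_L(U)=0$ on that event and $\hat\alpha_L(U)=\tilde\alpha_+$ otherwise. Lemmas 4.2(a) and 4.3 give (4.4).

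For (4.5), condition on $G$. Choose $\zeta>0$ and then an integer $R$ such that
$$\zeta(C_1+C_1^2L)\le\varepsilon,\qquad p_0^2\zeta R\ge4C_1L.$$
Take a maximal set $E_0$ of edges that meets each vertex at most $R$ times. Let $Z$ be the set of vertices that it meets exactly $R$ times. By maximality every edge of $G-Z$ lies in $E_0$, so $G-Z$ has degrees at most $R$.

Suppose first that $|Z|\le\zeta n$. Delete the vertices of $Z$ from $G_{p_0}$ one at a time, and use $C_1k\le k^2/L+C_1^2L$ for each degree $k$. This gives
$$\tilde\alpha\le\Phi^*((G-Z)_{p_0})+\varepsilon.$$
The first term on the right has mean at most $\alpha(G)+\varepsilon$. It changes by at most $qC_1(1+R)/n$ when one of the at most $2Kn$ Bernoulli variables is changed. By (4.1), $\tilde\alpha\le\alpha(G)+3\varepsilon$ outside an event of probability at most $e^{-cn}$, for a constant $c>0$.

Suppose next that $|Z|>\zeta n$, so that $|E_0|\ge\zeta nR/2$. The number of edges of $E_0$ retained in $G_{p_0}$ has mean $p_0^2|E_0|$ and differences at most $qR$. By (4.1), it is at least $p_0^2\zeta nR/4$ outside an event of probability at most $e^{-cn}$. In that case $\sigma(G_{p_0})/L\ge C_1$, and so $\tilde\alpha\le0$.

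Finally, $\Pr(\alpha(G)>\bar\alpha+\varepsilon)\le e^{-\varepsilon^2n}$. Together these bounds give (4.5). □

Bound (4.5) holds for every pair, but (4.4) is useful only for sparse ones. The last lemma lists pairs, one of which is sparse and nearly optimal. The list is short enough for a union bound in (4.5), however small $\gamma(L)$ may be.

**LEMMA 4.5.** *There are constants $L_1,\dots,L_J\ge1$ such that the following holds for large $n$. From $3n$ observations of each law one can construct families $\mathcal U_j$ of pairs, with $|\mathcal U_j|\le e^{\gamma(L_j)n}$ and*
$$E\max_{j\le J}\max_{U\in\mathcal U_j}\{\bar\alpha(U)-2\bar\sigma(U)/L_j\}\ge\bar\alpha-10\varepsilon.$$

PROOF. *Step 1: construction.* Put $J=\lceil\varepsilon^{-2}\rceil$ and $\theta_1=\varepsilon^2/(3q)$. Define recursively
$$L_j=48q^7K^3\varepsilon^{-7}\theta_j^{-2},\qquad\theta_{j+1}=\min\{\theta_j,\gamma(L_j)/q\}.$$
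Let $k_j=\lceil\theta_jn\rceil$, $l_j=\lfloor\varepsilon^2k_j/q\rfloor$ and $l_j'=\lfloor\varepsilon l_j/q\rfloor$. We use the following independent parts of the data:

- observations $Y_1',\dots,Y_{k_1}'$ from $Q$;
- samples of size $n$ from $P$ and $Q$, with empirical measures $\hat P$ and $\hat Q$;
- two *cleaning samples*, of size $l_1$ from $Q$ and of size $l_1'$ from $P$.

Let $V_j$ be the set of right sites over $Y_1',\dots,Y_{k_j}'$, so that $V_1\supset V_2\supset\cdots$. For $I\subset V_1$ put
$$A(I)=\mathcal A\setminus\Gamma(I),\qquad B_j(I)=\{b\in\mathcal B:\hat P(A(I)\cap\Gamma(b))\le1/(\varepsilon k_j)\}.$$
As $I$ grows, $A(I)$ shrinks and $B_j(I)$ grows. For each $j\le J$ and each $I\subset V_{j+1}$, carry out three operations.

1. Choose $I^*$, with $I\subset I^*\subset V_1$, to maximize $\hat P(A(I^*))+\varepsilon\hat Q(B_j(I^*))$. Write $A^*=A(I^*)$ and $B^*=B_j(I^*)$.
2. Take the sites in $B^*$ over the first $l_j$ cleaning observations from $Q$. Remove their neighbors from $A^*$, leaving $A^\circ$.
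3. Take the sites in $A^\circ$ over the first $l_j'$ cleaning observations from $P$. Remove their neighbors from $B^*$, leaving $B^\circ$.

Ties are broken by a fixed order on index sets. Let $\mathcal U_j$ consist of the resulting pairs $(A^\circ,B^\circ)$. Its size is at most $2^{qk_{j+1}}\le e^{\gamma(L_j)n}$.

*Step 2: the correct labels.* Pool $Y_1',\dots,Y_{k_1}'$ with the target sample from $Q$, giving every right vertex weight $1/(qN')$. For a set $S$ of left sites over the target sample from $P$, put $T=\mathcal B\setminus\Gamma(S)$. Choose $S$ to maximize $\mathbb P_N(S)$ plus the weight of the pooled vertices in $T$. This choice is invariant under permutations of the pooled observations, and
$$E\{\mathbb P_N(S)+\mathbb Q_{N'}(T)\}\ge\bar\alpha-k_1/N'\ge\bar\alpha-\varepsilon.\tag{4.6}$$
Put $I_j=V_j\cap T$. Then $S\subset A(I_1)\subset A(I_2)\subset\cdots$. Hence there is a nonrandom $j\le J$ with
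$$E\hat P\big(A(I_{j+1})\setminus A(I_j)\big)\le\varepsilon^2.\tag{4.7}$$
We fix this $j$.

For $a\in\mathcal A$, let $x$ be the fraction of pooled observations that have a site in $T\cap\Gamma(a)$. Then $\mathbb Q_{N'}(T\cap\Gamma(a))\le2x$. The site $a$ belongs to $A(I_j)$ only if none of $Y_1',\dots,Y_{k_j}'$ is such an observation. By exchangeability this has conditional probability at most $(1-x)^{k_j}$ given $x$. Since $2x(1-x)^{k_j}\le1/k_j$, integration over $a$ against the independent measure $\hat P$ gives
$$E\int_T\hat P(A(I_j)\cap\Gamma(b))\,\mathbb Q_{N'}(db)\le1/k_j.$$
By Markov's inequality,
$$E\,\mathbb Q_{N'}(T\setminus B_j(I_j))\le\varepsilon.\tag{4.8}$$

*Step 3: little of the optimal set is lost.* Consider the sets constructed from $I=I_{j+1}$. Comparing $I^*$ with the competitor $I_{j+1}$ gives $\hat P(A(I_{j+1})\setminus A^*)\le\varepsilon$. The definition of $B^*$ gives $\hat P(A^*\setminus A^\circ)\le ql_j/(\varepsilon k_j)\le\varepsilon$. Comparing $I^*$ with $I^*\cup I_j$ gives
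$$\varepsilon\,\hat Q(B_j(I_j)\setminus B^*)\le\hat P(A^*\setminus A(I_j))\le\hat P(A(I_{j+1})\setminus A(I_j)).$$
With (4.7), we obtain
$$\hat P(A(I_{j+1})\setminus A^\circ)\le2\varepsilon,\qquad E\hat Q(B_j(I_j)\setminus B^*)\le\varepsilon.\tag{4.9}$$

The first set in (4.9) is specified by two subsets of $V_1$ and one set of cleaning sites. It thus belongs to a class of at most $2^{3qk_1}\le e^{\varepsilon^2n}$ sets that is independent of $(\hat P,\mathbb P_N)$. The second set belongs to a class of at most $2^{2qk_1}$ sets, determined by the $Y_i'$ and $\hat P$, that is independent of $(\hat Q,\mathbb Q_{N'})$. By (4.1), replacing $\hat P$ by $\mathbb P_N$ and $\hat Q$ by $\mathbb Q_{N'}$ increases each expectation by at most $\varepsilon$. With (4.8), it follows that
$$E\,\mathbb P_N(S\setminus A^\circ)\le3\varepsilon,\qquad E\,\mathbb Q_{N'}(T\setminus B^*)\le3\varepsilon.$$

By (4.6), $E\alpha(G(A^\circ,B^*))\ge\bar\alpha-7\varepsilon$. The pair $(A^\circ,B^*)$ belongs to a family of at most $2^{qk_1}$ pairs that is independent of the target samples. One more use of (4.1) gives
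$$E\bar\alpha(A^\circ,B^*)\ge\bar\alpha-8\varepsilon.\tag{4.10}$$

*Step 4: sparsity.* Put $\pi(a)=Q(B^*\cap\Gamma(a))$ and $\pi'(b)=P(A^\circ\cap\Gamma(b))$. The cleaning sample from $Q$ is independent of $(A^*,B^*)$. So a site $a\in A^*$ survives with probability at most $(1-\pi(a))^{l_j}$. The same reasoning applies to the last operation, and therefore
$$E\int_{A^\circ}\pi\,dP\le\frac1{l_j},\qquad E\int_{A^\circ}\pi^2\,dP\le\frac1{l_j^2},\qquad E\int_{B^\circ}(\pi')^2\,dQ\le\frac1{(l_j')^2}.$$
The first bound gives $EQ(B^*\setminus B^\circ)\le ql_j'/l_j\le\varepsilon$. By (4.10), $E\bar\alpha(A^\circ,B^\circ)\ge\bar\alpha-9\varepsilon$.

In fresh target samples, the degree of a vertex at site $a$ is a sum of $N'$ iid variables in $[0,q]$ with mean at most $q\pi(a)$. Its second moment is at most $q^2(1+2K^2n^2\pi(a)^2)$. The same bound holds on the right with $\pi'$. Hence
$$E\bar\sigma(A^\circ,B^\circ)\le6q^3K^3(n/l_j')^2.$$
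For large $n$ we have $l_j'\ge\varepsilon^3\theta_jn/(2q^2)$, so this is at most $\varepsilon L_j/2$. □

## 5. Proofs for Sections 2 and 3

We first prove a form of Theorem 2.1 with an exponential upper tail.

**PROPOSITION 5.1.** *Given $K\ge1$ and $\varepsilon\in(0,1)$, there are positive constants $\gamma,C,n_0$ with the following property. For $n\ge n_0$, in the setting of Theorem 2.1, there is a randomized statistic $\hat D$ such that, for all $P$ and $Q$,*
$$|\hat D|\le C,\qquad E\hat D\ge D_{N,N'}-\varepsilon,\qquad\Pr(\hat D>D_{N,N'}+\varepsilon)\le e^{-\gamma n}.$$

PROOF. It suffices to obtain error $15\varepsilon$ from $4n$ observations of each law, since we may then replace $n$ by $\lfloor n/4\rfloor$ and $K$ by $5K$. Take $q=\lceil1/\varepsilon\rceil$.

With $\mu=\mathbb P_N$, expression (4.2) involves the $\nu$-masses of at most $2^{qN}$ sets. By Jensen's inequality and (4.1), replacing $\nu=Q$ by $\mathbb Q_{N'}$ increases its expectation by an amount between $0$ and $(qN/N')^{1/2}$. We may therefore replace $N'$ by $\min\{N',\lceil qK\varepsilon^{-2}\rceil n\}$ at a cost of at most $\varepsilon$. After enlarging $K$, Section 4 applies. By Lemma 4.1, the original $D_{N,N'}$ is within $2\varepsilon$ of $\bar\alpha-1$.

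Use $3n$ observations of each law to construct the families of Lemma 4.5. Use the remaining observations to compute
$$\hat D=\max_{j\le J}\max_{U\in\mathcal U_j}\hat\alpha_{L_j}(U)-1.$$
Condition on the families. Then (4.4) and Lemma 4.5 give $E\hat D\ge\bar\alpha-1-13\varepsilon$. By (4.5),
$$\Pr(\hat D>\bar\alpha-1+4\varepsilon)\le\sum_{j\le J}e^{-\gamma(L_j)n}.\qquad\square$$

PROOF OF THEOREM 2.1. With $D=D_{N,N'}$, Proposition 5.1 gives
$$E|\hat D-D|=2E(\hat D-D)_++D-E\hat D\le3\varepsilon+2(C+1)e^{-\gamma n}.\tag{5.1}$$
Averaging over the auxiliary randomization does not increase this risk. Now let $\varepsilon$ decrease to zero slowly enough. □

PROOF OF COROLLARY 2.1. Apply Theorem 2.1 to $\mathcal F$ and to $1-\mathcal F$, with $Q=P$ and $N'=\infty$, using the two halves of the sample. Let $\hat R$ be the larger of the two estimates. By (4.1), each one-sided supremum is within $O(N^{-1/2})$ of its mean in $L_1$. □

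PROOF OF COROLLARY 2.2. Take $N=\lceil m/\varepsilon^2\rceil$. The expected total variation distance between $\mathbb P_N$ and $P$ is at most $\frac12(m/N)^{1/2}$. Hence $|ET_c(\mathbb P_N,Q)-T_c(P,Q)|\le\varepsilon/2$. Apply Theorem 2.1 to Example 3.4 with $N'=\infty$. □

PROOF OF THEOREM 2.2 UNDER B1. Write $\nu=\mathbb P_n-P$, $W=\|\nu\|_{\mathcal H_1}$ and $r=n^{-1/d}$. Fix $\varepsilon\in(0,1)$. In this proof $C$ depends only on $d$.

For a 1-Lipschitz function $g$ and $\tau>0$ put
$$V(g,\tau)=\sup\{\nu(f-g):f\in\mathcal H_1,\ |f-g|\le\tau\}.$$
This is $2\tau$ times the supremum of $\nu$ over the lattice $\mathcal F_c$ with
$$c(x,y)=\big(|x-y|-g(x)+g(y)\big)/(2\tau).$$
Since $E\nu g=0$, we have $EV(g,\tau)\le EW$. We shall find a short list of such tubes, of width $O(r)$, that nearly attains $W$. The underlying fact is that a Lipschitz function is almost affine over some long range of scales; compare Dorronsoro (1985).

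*Step 1: smoothing.* We use a Fourier bound of the type in Bobkov and Ledoux (2021). Let $u^a$ be the convolution of $u$ with $N(0,a^2I)$, and put
$$Z_a^2=(2\pi)^{-d}\int|\hat\nu(\xi)|^2e^{-a^2|\xi|^2}|\xi|^{-2}\,d\xi.$$
Since $E|\hat\nu(\xi)|^2\le1/n$ and $d\ge3$, we have $EZ_{tr}\le Ct^{1-d/2}r$. For Lipschitz $u\in H^1(\mathbb R^d)$, the Cauchy–Schwarz inequality gives
$$|\nu u^a|\le Z_a\|\nabla u\|_2,\qquad|\nu u|\le2\sqrt d\,a\operatorname{Lip}(u)+Z_a\|\nabla u\|_2.\tag{5.2}$$

Let $\mathcal L$ be the class of 1-Lipschitz functions on $\mathbb R^d$ that vanish for $|x|\ge2\sqrt d$. Every $f\in\mathcal H_1$ with $f(0)=0$ extends to a member of $\mathcal L$. Taking $a=r$ in (5.2) shows that $EW\le Cr$.

*Step 2: the tubes.* Put $J=\lceil\varepsilon^{-d-2}\rceil$ and $t_1=\varepsilon^{-2}$. Given $t_j$, put
$$\tau_j=(\sqrt d\,t_j+1)r,\qquad\eta_j=\varepsilon r/\tau_j.$$
Let $e^{-\gamma_jn}$ bound the tail in Proposition 5.1, applied with accuracy $\eta_j$, $N=n$ and $N'=\infty$ to the two halves of the sample.

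For $t_{j+1}>t_j$, consider the class $\{f^{t_{j+1}r}/(1+\varepsilon):f\in\mathcal L\}$. For large $n$ its members have $C^2$ norm at most $C/(t_{j+1}r)$. The unit ball of $C^2([0,1]^d)$ has uniform $\delta$-entropy at most $C\delta^{-d/2}$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. So the class contains an $r$-net $\mathcal G_j$, for the uniform norm on the cube, with
$$\log|\mathcal G_j|\le C(t_{j+1}r^2)^{-d/2}=Ct_{j+1}^{-d/2}n.$$
Choose $t_{j+1}$, independently of $n$, so that this is at most $n\min\{\gamma_j/2,\eta_j^2\}$.

*Step 3: some tube is nearly optimal.* Let $f\in\mathcal L$ satisfy $\nu f=W$, and put $f_j=f^{t_jr}$. The Fourier multipliers that define $f_j-f_{j+1}$ are nonnegative and have sum at most one. Hence, for some $j\le J$, the function $h=f_j-f_{j+1}$ satisfies $\|\nabla h\|_2^2\le C/J$.

With $\mathcal M$ the Hardy–Littlewood maximal operator, we have
$$|h(x)-h(y)|\le C|x-y|\big(\mathcal M|\nabla h|(x)+\mathcal M|\nabla h|(y)\big)$$
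[see Hajłasz (1996)]. The $L_2$ maximal inequality and McShane extension thus give an $\varepsilon$-Lipschitz function $\tilde h$ that equals $h$ outside a set $B$ of Lebesgue measure at most $C/(J\varepsilon^2)$.

The function $f'=(f-\tilde h)/(1+\varepsilon)$ is 1-Lipschitz, and $\nu f'\ge(1-2\varepsilon)W$. Outside $B$ it is within $\sqrt d\,t_jr$ of $\tilde g=f_{j+1}/(1+\varepsilon)$. Let $f''$ be $f'$ truncated pointwise at the levels $\tilde g\pm\sqrt d\,t_jr$. Then $f''$ is 1-Lipschitz, while $f'-f''$ is 2-Lipschitz and vanishes outside $B$. By (5.2) with $a=\varepsilon r$,
$$|\nu(f'-f'')|\le C\varepsilon r+CZ_{\varepsilon r}/(\varepsilon\sqrt J).$$
By the choice of $J$, the right side has mean at most $C\varepsilon r$.

Choose $g\in\mathcal G_j$ within $r$ of $\tilde g$. Then $|f''-g|\le\tau_j$ on the cube. Also $|\nu g|\le CZ_{t_1r}$, which has mean at most $C\varepsilon r$. We conclude that
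$$E\max_j\max_{g\in\mathcal G_j}V(g,\tau_j)\ge EW-C\varepsilon r.$$

*Step 4: estimation.* Each $V(g,\tau_j)$ lies in $[0,2\tau_j]$. By (4.1), it exceeds its mean by more than $2\varepsilon r$ with probability at most $e^{-2\eta_j^2n}$. A union bound gives, for large $n$,
$$EW-C\varepsilon r\le\max_j\max_{g\in\mathcal G_j}EV(g,\tau_j)\le EW.$$
Let $\hat D_{j,g}$ be the statistic of Proposition 5.1 for the corresponding lattice, and put $\hat R=\max_{j,g}2\tau_j\hat D_{j,g}$. Then $E\hat R\ge EW-C\varepsilon r$, the ratio $\hat R/r$ is bounded uniformly in $n$, and
$$\Pr(\hat R>EW+2\varepsilon r)\le\sum_je^{-\gamma_jn/2}.$$
As in (5.1), $E|\hat R-EW|\le C\varepsilon r$ for large $n$. Finally, $E|W-EW|\le Cn^{-1/2}=o(r)$. Average over the randomization and let $\varepsilon\to0$ slowly. □

PROOF OF THEOREM 2.2 UNDER B2. Write $\nu=\mathbb P_n-P$, $W=\|\nu\|_{\mathcal H_\beta}$ and $r=n^{-\beta/s}$. Here one tube suffices, by a separation of scales like that in Kalton (2004). For $f\in\mathcal H_\beta$ and $\ell>0$ put
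$$f_\ell(x)=\inf_y\{f(y)+\ell^{\beta-1}\rho(x,y)\}.$$
Then $f_\ell$ is $\ell^{\beta-1}$-Lipschitz and $0\le f-f_\ell\le\ell^\beta$. At distance $\delta$, the increment of $f-f_\ell$ is therefore at most $\delta^\beta$ if $\ell\le\delta$, and at most $\delta^\beta(1+(\delta/\ell)^{1-\beta})$ otherwise.

Fix $\varepsilon\in(0,1)$ and $\Lambda\ge1$. Let $u$ be the average of $f-f_\ell$ over $\ell=2^i\Lambda n^{-1/s}$, $0\le i<J$. Summing a geometric series shows that $u/(1+\varepsilon)\in\mathcal H_\beta$ for a suitable $J=J(\beta,\varepsilon)$. Moreover $0\le u\le\tau$, where $\tau=(2^J\Lambda)^\beta r$. The remainder $f-u$ has modulus of continuity at most
$$\omega(\delta)=\min\{3\delta^\beta,\ (\Lambda n^{-1/s})^{\beta-1}\delta\}.$$

Nearest-point maps between successive nets give nested partitions of the set carrying $P$. At level $k$ there are at most $C2^{ks}$ cells, of diameter at most $C2^{-k}$, where $C=C(\beta,s,M)$. At that level $E\sum|\nu(\text{cell})|\le C(2^{ks}/n)^{1/2}$. Telescope over the levels with $2^{-k}\ge n^{-1/s}$, as in Dudley (1969). The expected supremum of $|\nu g|$ over all $g$ with modulus $\omega$ is then at most
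$$Cr\sum_{i\ge0}\min\{1,(2^i/\Lambda)^{1-\beta}\}\,2^{i(\beta-s/2)}.$$
Since $s>2\beta$, this is at most $\varepsilon r$ for large $\Lambda$. The same argument with modulus $\delta^\beta$ gives $EW\le Cr$.

Put $c=\rho^\beta/\tau$ and $V=\tau\|\nu\|_{\mathcal F_c}$. Then $V\le W$, and we have shown that $EW\le(1+\varepsilon)EV+\varepsilon r$. Thus $E|W-V|\le C\varepsilon r$. Corollary 2.1 estimates $V$ with error $o(\tau)=o(r)$. Let $\varepsilon\to0$ slowly. □

PROOF OF COROLLARY 2.3. The coverage bound is Markov's inequality. Under the condition on balls, at least half of the mass of $P$ lies at distance at least $(2bn)^{-1/s}$ from the sample. The test function $\min_i\rho(\cdot,X_i)^\beta$ gives $\|\mathbb P_n-P\|_{\mathcal H_\beta}\ge\frac12(2bn)^{-\beta/s}$, and the second claim follows. □

VERIFICATION OF EXAMPLE 3.5. Put $b_{ni}=E|w_{n1}+\dots+w_{ni}|$ for $i\le n$, and $b_{ni}=0$ for $i>n$. Then $|b_{n,i+1}-b_{ni}|\le b_{n1}$. If $P$ is uniform on $k$ points and $Y$ is Binomial$(n,1/k)$, then
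$$E\hat R=\frac k{2n}Eb_{nY},\qquad E\|\mathbb P_n-P\|_{\mathcal F}=\frac k{2n}E|Y-n/k|.$$

Suppose that $\hat R$ is uniformly consistent. Letting $k\to\infty$ for each $n$ shows that $b_{n1}\to2$. Next take $k=\lfloor n/\lambda\rfloor$, and let $\Pi_\lambda$ be Poisson$(\lambda)$. Poisson approximation gives
$$Eb_{n,\Pi_\lambda}\to E|\Pi_\lambda-\lambda|\qquad\text{for every }\lambda>0.$$
As a function of $\lambda$, the left side has second derivative bounded by $2b_{n1}$. Its limit must therefore be differentiable. But the right side equals $2\lambda e^{-\lambda}$ on $(0,1]$ and $2\lambda^2e^{-\lambda}$ on $[1,2]$, so it has a corner at $\lambda=1$. □

VERIFICATION OF EXAMPLE 3.6. If $P$ is uniform on all $n^4$ points, the norm is at most $\frac12+\frac1{2n}$. If $P$ is uniform on a set $H$ of $n^3$ points, the norm is at least $1-n^{-2}$. To see this, take $f=0$ on the sample, $f=1$ on the rest of $H$ and $f=\frac12$ elsewhere.

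Choose $H$ uniformly at random. Given that there are no ties, the sample has the same law in the two cases, and ties have probability at most $1/(2n)$. The two risks therefore sum to at least $\frac12-o(1)$. □
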